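\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cX{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf The Sharp Robustness Constant for Order Execution with Concave Power-Law Impact and a No-Buy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear temporary impact and unconstrained trading, Schied (2013) showed that one strategy minimizes the Gatheral--Schied criterion under every square-integrable martingale. This strategy can go short, and the cases of nonlinear impact and of a no-buy constraint were left open. We determine how much robustness survives there. The horizon is finite, impact costs are $|\dot x|^p$ with $1<p\le2$, and an inventory penalty of the same degree is allowed. We construct a sell-only strategy, computed from the price path alone, whose cost is at most $c_p$ times the optimal sell-only cost under every nonnegative martingale. The constant solves an explicit equation, which gives $c_2\approx1.12$ and $c_{3/2}\approx1.19$. No smaller constant works for all such martingales. The bound extends to semimartingales whose holding-cost rate is an observed nonnegative supermartingale. For $p=2$, it is attained by a strategy that coincides with Schied's under every nonnegative square-integrable martingale for which the latter never goes short.
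\end{abstract}

\section{Introduction}

Two questions motivate this paper, one about trading and one about model uncertainty.

The first concerns the execution of large orders in the framework of Almgren and Chriss \cite{AC}. Gatheral and Schied \cite{GS} minimized the sum of expected costs and time-averaged risk under geometric Brownian motion. Schied \cite{S} solved this problem for all square-integrable semimartingales and found that the solution is the same for all square-integrable martingales. His theorem needs linear temporary impact and unrestricted trading. Yet measured impact is concave \cite{ATHL}, and a sell program is normally not allowed to buy. Both extensions are posed as open in \cite[Remark 2]{S}. We treat them together, for impact costs $|\dot x|^p$ with $1<p\le2$ and an optional inventory penalty of the same degree. We give a sell-only strategy that needs no model for the price and is within a factor $c_p$ of the sell-only optimum under every nonnegative martingale. A drift is allowed if the resulting holding-cost rate is an observed nonnegative supermartingale.

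The second question is how much it is worth to know the law of a martingale price. In the setting of \cite{S} it is worth nothing. We show that in our setting it is worth exactly the factor $c_p>1$ in the worst case. The lower bound already appears for geometric Brownian motions with a large initial price and a deterministic volatility that changes once. Exact robustness is thus impossible, and our bound is its best possible replacement. For linear impact the loss is about $12\%$. It can be achieved while keeping exact optimality under every nonnegative square-integrable martingale for which the strategy of \cite{S} obeys the constraint.

Later work has extended the linear-quadratic solution to other price dynamics and signals \cite{BD,LN,BMO} and to transient impact \cite{LS,NV,AN}. Closest to our problem are three papers in which the law of the price is given. Dolinsky \cite{D} characterizes optimal monotone strategies by a nonlinear ODE, for linear impact and geometric Brownian motion with negative drift on an infinite horizon. Abi Jaber, De Carvalho and Pham \cite{ADP} treat constraints under linear impact by Lagrange multipliers and a numerical algorithm. Abi Jaber et al.\ \cite{ABDNT} characterize optimal strategies under nonlinear transient impact by a stochastic Fredholm equation. We know of no earlier sharp guarantee for this criterion that is uniform in the law and allows for nonlinear impact or the no-buy constraint.

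Section \ref{Background} formulates the problems, and Section \ref{Results} states the results and their limits. Section \ref{Heuristics} explains how the strategies can be found. The proofs are in Section \ref{Proofs}.

\section{Background and problem formulation}\label{Background}

Fix $T>0$, $X>0$ and $p\in(1,2]$, and put
$$\alpha:=p-1,\qquad q:=p/\alpha\ge2.$$
We work on an arbitrary filtered probability space that satisfies the usual conditions. A strategy is an adapted, absolutely continuous process $x$ with $x_0=X$, $x_T=0$ and $\bE\int_0^T|\dot x_t|^p\,dt<\infty$. The class of nonincreasing, or \emph{sell-only}, strategies is denoted by $\cX^\downarrow$. As in \cite{A}, trades are executed at the price
$$S^x_t=S^0_t+\eta\,\mathrm{sgn}(\dot x_t)|\dot x_t|^\alpha+\gamma(x_t-X),\qquad\eta>0,\ \gamma\ge0,$$
and the costs are $\cC(x)=\int_0^TS^x_t\dot x_t\,dt$. Impact is linear for $p=2$ and follows a square-root law for $p=3/2$. For $\lambda,\nu\ge0$ we consider the criterion
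\begin{equation}\label{crit}
\bE\Big[\,\cC(x)+\eta\int_0^T\big(\lambda S^0_tx_t+\alpha\nu^p|x_t|^p\big)\,dt\,\Big].
\end{equation}
For $p=2$ and $\nu^2=\lambda\gamma$ this is the criterion of \cite{GS,S}. For $\nu=0$ and any $p$, the risk term is their time-averaged Value at Risk, evaluated at the unaffected price.

Suppose that $S^0$ is the sum of a martingale and an integrable drift $\int_0^t\beta_s\,ds$. For $x\in\cX^\downarrow$, integration by parts and optional projection, as in \cite[Proposition 1]{S}, show that \eqref{crit} equals $\frac\gamma2X^2-X\bE[S^0_0]+\eta J(x)$, where
\begin{equation}\label{J}
J(x):=\bE\int_0^T\big(|\dot x_t|^p+\alpha\nu^p|x_t|^p+Z_tx_t\big)\,dt,\qquad Z_t:=\lambda S^0_t-\beta_t/\eta.
\end{equation}
We call $J$ the cost and $Z$ the \emph{holding-cost rate}. It is the drift rate of the semimartingale $Y$ in \cite[Theorem 2]{S}. Our standing assumption is
\begin{equation}\label{ass}
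\text{$Z$ is a nonnegative c\`adl\`ag supermartingale.}
\end{equation}
It holds for every nonnegative martingale $S^0$ and for geometric Brownian motion with negative drift. For $\lambda=0$ it covers every adverse signal $\beta\le0$ whose size does not grow in conditional mean. The benchmark is the cost of a trader who knows the law and observes the whole filtration,
$$J^*:=\inf_{y\in\cX^\downarrow}J(y).$$
This is also the infimum over all nonnegative strategies, since passing to the running minimum does not increase $J$.

A \emph{rule} assigns to each nonnegative c\`adl\`ag path of $Z$ a nonincreasing, absolutely continuous trajectory from $X$ to $0$, in such a way that $x_t$ is a measurable function of the path up to time $t$. A rule thus makes no use of the law. When $S^0$ is a martingale, its only input is the price path.

\begin{description}
\item[First problem:] Find the smallest $c$ for which some rule satisfies $J(x)\le cJ^*$ under every nonnegative martingale, and find such a rule.
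\end{description}

We now recall the unconstrained solution for $p=2$. Let
$$g_t:=\frac{\sinh(\nu(T-t))}\nu,\qquad h_t:=\frac{\tanh(\nu(T-t)/2)}\nu,$$
with $g_t=T-t$ and $h_t=(T-t)/2$ for $\nu=0$, and put
\begin{equation}\label{Schied}
u_t:=\tfrac12h_tZ_t,\qquad \xi_t:=\frac X{g_0}-\int_0^t\frac{u_s}{g_s}\,ds,\qquad x^*_t:=g_t\xi_t.
\end{equation}
By \cite[Theorem 1]{S}, $x^*$ minimizes $J$ over all strategies if $p=2$ and $Z=\lambda S^0$ for a square-integrable martingale $S^0$. But $x^*$ can become negative, and it must then buy back.

\begin{description}
\item[Second problem:] For $p=2$, solve the first problem by a rule that equals $x^*$ under every such martingale for which $x^*$ stays nonnegative.
\end{description}

\section{Main results}\label{Results}

The constant comes from a deterministic problem with unknown horizon. A \emph{profile} is a locally absolutely continuous function $z:[0,\infty)\to[0,\infty)$ with $z(0)=1$. With $\kappa:=(q-1)q^{-p}$, define for $\zeta\in[0,\infty]$
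$$L(z,w):=\kappa w_+^p+z,\qquad K_z(\zeta):=\int_0^\zeta L(z,-z')\,d\theta,\qquad V(\zeta):=\int_0^\zeta(1-\theta^q)_+\,d\theta.$$
We will see that $V(\zeta)=\min_zK_z(\zeta)$. Let
$$c_p:=\inf_z\,\sup_{\zeta>0}\frac{K_z(\zeta)}{V(\zeta)}.$$
To compute $c_p$, associate with $a\in[0,1)$ the quantities
\begin{equation}\label{pia}
\pi_a:=\frac{q(1-a)}{1-a^q}-a,\qquad c:=\frac{q\pi_a^q}{1-a^q},\qquad I(u):=\int_0^u\frac{1-cv^{q-1}}{q-1-v+cv^q}\,dv,
\end{equation}
and consider, among those $a$ for which $c>1$, the equation
\begin{equation}\label{root}
c-1=(q-1)\,\pi_a^q\,e^{-qI(a/\pi_a)}.
\end{equation}
Given a solution, let $\theta^*:=a+\pi_a$ and $\Pi(u):=\big(\frac{c-1}{q-1}\big)^{1/q}e^{I(u)}$. Define a function $\pi$ by
$$\pi\big(u\Pi(u)\big):=\Pi(u)\quad(0\le u\le a/\pi_a),\qquad \pi(\theta):=(\theta^*-\theta)_+\quad(\theta\ge a),$$
and put
$$b:=q\pi^{q-1},\qquad\varphi(\theta):=\int_\theta^\infty b(v)\,dv,\qquad \bar b(\theta):=\frac1p\max_{v\ge\theta}b(v).$$

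\begin{proposition}\label{Prop}
We have $V(\zeta)=\min_zK_z(\zeta)$. Equation \eqref{root} has a solution $a\in(0,1)$. For every solution, $\pi$ is well defined and Lipschitz, $c=c_p$, and the following hold.
\begin{enumerate}
\item[\rm(a)] $\varphi$ is a profile and $K_\varphi\le c_pV$.
\item[\rm(b)] There is a probability measure $\mu$ on $[0,a]\cup\{\infty\}$ such that $\int K_z\,d\mu\ge c_p\int V\,d\mu>0$ for all profiles $z$.
\item[\rm(c)] $e^{1/10}<c_p\le2$, and $p/e\le b/\bar b\le p$ on $[0,\theta^*)$.
\end{enumerate}
\end{proposition}

Solving \eqref{root} numerically gives $a\approx0.644$ and $c_2\approx1.120$ for $p=2$, and $c_{3/2}\approx1.19$. These values are not used in the proofs.

We begin with linear impact. The following rule follows \eqref{Schied} until the time
$$\tau:=\inf\{t<T\,|\,u_t>\xi_t\}\wedge T,$$
which is the first time at which $x^*$ would go short if $Z$ stayed at its current level. Put $\hat x_t:=x^*_t$ for $t\le\tau$ and
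\begin{equation}\label{xhat}
\hat x_t:=g_t\xi_\tau\,\varphi\bigg(\frac12\int_\tau^t\sqrt{\frac{Z_s}{g_s\xi_\tau}}\,ds\bigg)\qquad\text{for }t>\tau.
\end{equation}

\begin{theorem}\label{Lin}
Let $p=2$. Under \eqref{ass}, we have $\hat x\in\cX^\downarrow$ and
$$J(\hat x)\le c_2J^*.$$
If moreover $Z=\lambda S^0$ for a nonnegative square-integrable martingale $S^0$, then
\begin{equation}\label{gap}
0\le J(\hat x)-J(x^*)\le\bE\Big[\Big((c_2-1)h_\tau Z_\tau x^*_\tau+\int_\tau^Tu_t^2\,dt\Big)\mathbf 1_{\{\tau<T\}}\Big].
\end{equation}
If, in addition, $x^*$ is almost surely nonnegative, then $\hat x=x^*$, so that $\hat x$ is exactly optimal.
\end{theorem}

For general $p$ we need some more notation. Define $n_t>\nu$ for $t<T$ by
$$T-t=\int_{n_t}^\infty\frac{v^{p-2}}{v^p-\nu^p}\,dv.$$
Thus $n_t=1/(T-t)$ for $\nu=0$, and $n_t=-\dot g_t/g_t$ for $p=2$. For $s\ge1$ let
$$\delta(s):=s^p-ps+\alpha,\qquad M(s):=\frac{\alpha(s-1)}{s^\alpha-1},\qquad R(s):=s-M(s),$$
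with $M(1):=1$. The function $\delta$ increases from $0$ to $\infty$. For each path of $Z$ consider the ordinary differential equations
\begin{equation}\label{ODE}
\dot N_t=-n_tM(s_t)N_t,\qquad\dot\theta_t=Q_tR(s_t),\qquad N_0=X,\quad\theta_0=0,
\end{equation}
where
\begin{equation}\label{Qs}
Q_t:=\frac{n_t\varphi(\theta_t)}{\bar b(\theta_t)},\qquad s_t:=\delta^{-1}\big(\kappa Z_tN_t^{-\alpha}Q_t^{-p}\big).
\end{equation}

\begin{theorem}\label{Main}
Let $1<p\le2$ and assume \eqref{ass}. The system \eqref{ODE} has a unique solution up to a time $\tau^*\le T$ at which $N_t\varphi(\theta_t)$ tends to zero. The rule
$$x_t:=N_t\,\varphi(\theta_t)\quad(t<\tau^*),\qquad x_t:=0\quad(t\ge\tau^*)$$
yields a strategy in $\cX^\downarrow$, and
$$J(x)\le c_pJ^*.$$
\end{theorem}

The constant does not depend on $T$, $X$, $\lambda$ or $\nu$. It cannot be lowered, even if an additive error is allowed.

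\begin{theorem}\label{Low}
Fix $p\in(1,2]$, $T,X,\lambda>0$ and $\nu\ge0$. Let $0\le c'<c_p$ and $C\ge0$. If the initial price is large enough, then for every rule there are $t_0\in[0,T]$ and $\sigma\ge0$ such that $J(x)>c'J^*+C$ in the model
$$dS^0_t=\sigma\mathbf 1_{\{t\ge t_0\}}S^0_t\,dW_t,\qquad Z=\lambda S^0,$$
where $W$ is a Brownian motion.
\end{theorem}

Theorems \ref{Main} and \ref{Low} together solve the first problem, and Theorem \ref{Lin} solves the second.

\begin{corollary}
For $1<p\le2$, $T,X,\lambda>0$ and $\nu\ge0$,
$$\min_{\text{\rm rules}}\ \sup_{S^0}\frac{J(x)}{J^*}=c_p,$$
where the supremum is over all nonnegative martingales with arbitrary initial value. The value is the same if the supremum is over all $Z$ satisfying \eqref{ass}.
\end{corollary}

We end this section with the limits of these results.

\begin{remark}[Growing holding costs]
Without the supermartingale property there is no finite constant. Given a rule, take $t_0>0$ such that its trajectory for $Z\equiv0$ has $x_{t_0}\ge X/2$, and let $Z_t=k\mathbf 1_{\{t\ge t_0\}}$. As $k\uparrow\infty$, the cost of the rule tends to infinity. But $J^*$ stays bounded, because one can sell everything before $t_0$.\hfill$\diamondsuit$
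\end{remark}

\begin{remark}[Quadratic inventory penalty]
Let $p<2$ and replace the penalty in \eqref{J} by $P(x):=k\,\bE\int_0^Tx_t^2\,dt$ with $k>0$. We then know only that the best constant lies in $[c_p,c_p^2]$. The proof of Theorem \ref{Low} is unchanged. For the upper bound, let $J_0$ be the cost for $\nu=0$ and solve \eqref{ODE} with $\nu=0$ and the rate $Z_t+2kx_t/c_p$, which again satisfies \eqref{ass}. For $y\in\cX^\downarrow$, Theorem \ref{Main} gives
$$J_0(x)+\tfrac2{c_p}P(x)\le c_pJ_0(y)+2k\,\bE\int_0^Tx_ty_t\,dt\le c_p\big(J_0(y)+P(y)\big)+\tfrac1{c_p}P(x).$$
Hence $J_0(x)+P(x)\le c_p^2(J_0(y)+P(y))$.\hfill$\diamondsuit$
\end{remark}

\begin{remark}[Questions left open]
We do not treat $p>2$, and we do not compute the law-dependent minimizer of $J$ over $\cX^\downarrow$. For a fixed initial price the best constant may be smaller than $c_p$. By Theorem \ref{Low}, it tends to $c_p$ as that price grows.\hfill$\diamondsuit$
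\end{remark}

\section{Heuristic derivation of the strategies}\label{Heuristics}

Nothing in this section is needed for the proofs. Ignore the deadline at first, and let $\nu=0$ and $X=1$. Measure time by the clock $\dot\theta_t=(\kappa Z_t)^{1/p}$. A strategy $y_t=z(\theta_t)$ then has cost
$$\bE\int\rho\,L(z,-z')\,d\theta,\qquad\rho=\kappa^{-1/p}Z^{1/q}.$$
By concavity, $\rho$ is a nonnegative supermartingale. Such a weight acts like the probability that a random horizon $\zeta$ has not yet been reached. One should therefore follow a profile that is good for all horizons at once.

This is a ski-rental problem with a convex purchase cost. For a linear purchase cost its value is $e/(e-1)$ \cite{KMMO}. We borrow two ideas from that subject. The first is to spend at exactly $c$ times the rate of the benchmark \cite{LPR}, which here reads $L(\varphi,b)=cV'$. With convex costs this is right only up to a time $a$. After $a$ one follows the path that is optimal for $\zeta=\infty$. Smooth fit at $a$ and the condition $K_\varphi(\infty)=cV(\infty)$ give \eqref{pia} and \eqref{root}. The second idea is to prove lower bounds by averaging over scenarios \cite{Y}.

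To restore the deadline, subtract the value function $n_t^\alpha y^p$ of the problem with $Z=0$, which is familiar from \cite{AJK}. What remains of the cost of selling at rate $w\ge n_ty$ is $(n_ty)^p\delta(w/(n_ty))$. For $p\le2$ the function $\delta^{1/p}$ is convex. Its tangent at $s$ bounds this cost below by a multiple of $(w-M(s)n_ty)_+^p$. The free rate $M(s)n_ty$ is removed by measuring positions in the shrinking unit $N_t$, and this leads back to the first case.

It remains to choose the point of tangency. Taking the rule's own rate would put $b$ in place of $\bar b$ in \eqref{Qs}. But $b$ increases at first, and the weight $\rho$ need then not be a supermartingale. The nonincreasing function $\bar b$ repairs this. It causes an error of at most $(c_p-1)n_0^\alpha X^p$, which is affordable because every strategy in $\cX^\downarrow$ pays the fixed cost $n_0^\alpha X^p$.

\section{Proofs}\label{Proofs}

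\noindent{\bf Proof of Proposition \ref{Prop}:}
\emph{Step 1: duality.} For $\varpi\ge0$ we have $\kappa w_+^p\ge\varpi w-\varpi^q$, with equality at $w=q\varpi^{q-1}$. Let $G,\varpi\ge0$ be bounded functions such that $G\varpi$ is Lipschitz, has compact support and satisfies $(G\varpi)'\ge-G$. Integration by parts gives, for every profile $z$,
\begin{equation}\label{dual}
\int_0^\infty G\,L(z,-z')\,d\theta\ge G(0)\varpi(0)-\int_0^\infty G\varpi^q\,d\theta.
\end{equation}
Equality holds if $-z'=q\varpi^{q-1}$ and $((G\varpi)'+G)z=0$. Taking $G=\mathbf 1_{[0,\zeta]}$ and $\varpi=(\zeta\wedge1-\theta)_+$ shows that $K_z(\zeta)\ge V(\zeta)$, with equality for
\begin{equation}\label{zz}
z^\zeta(\theta):=1-(\zeta\wedge1)^q+(\zeta\wedge1-\theta)_+^q.
\end{equation}

\emph{Step 2: solving \eqref{root}.} We have
\begin{equation}\label{piaid}
(1-a^q)\pi_a=(q+1)\int_a^1(1-\theta^q)\,d\theta.
\end{equation}
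Hence $0<\pi_a\le(q+1)(1-a)$, and $c\to0$ as $a\uparrow1$. At $a=0$ we have $c=q^{q+1}$. Let $a_0$ be the first point at which $c=1$. For $c\ge1$ the denominator in $I$ is positive, since $v^q\ge qv-(q-1)$. So both sides of \eqref{root} are continuous on $[0,a_0]$. At $a=0$ the left side is the larger one, because $q^{q+1}-1>(q-1)q^q$. At $a_0$ it is the smaller one. Thus a solution exists.

\emph{Step 3: $K_\varphi\le cV$.} The derivative of $u\Pi(u)$ is $(q-1)\Pi(u)/(q-1-u+cu^q)>0$, and \eqref{root} says that $\Pi(a/\pi_a)=\pi_a$. So $\pi$ is well defined and Lipschitz. On $[0,a]$ the ratio $u=\theta/\pi(\theta)$ is increasing, and
\begin{equation}\label{pi'}
(q-1)\pi'=1-cu^{q-1}.
\end{equation}
On $[a,\infty)$ we have $\varphi=\pi^q$ and $L(\varphi,b)=q\pi^q$. At $a$ this equals $c(1-a^q)$. On $[0,a]$, the function $L(\varphi,b)=(q-1)\pi^q+\varphi$ has derivative $-cq\theta^{q-1}$ by \eqref{pi'}. Therefore $L(\varphi,b)=c(1-\theta^q)$ on $[0,a]$. This gives $\varphi(0)=1$ and $K_\varphi=cV$ on $[0,a]$. By \eqref{piaid},
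$$K_\varphi(\infty)-K_\varphi(a)=\frac{q\pi_a^{q+1}}{q+1}=c\big(V(\infty)-V(a)\big),$$
so $cV-K_\varphi$ also vanishes at $\infty$.

Note that $\theta^*=q(1-a)/(1-a^q)\ge1$. On $[a,1]$ the derivative of $cV-K_\varphi$ is $c(1-\theta^q)-q(\theta^*-\theta)^q$, which is concave and vanishes at $a$. On $[1,\infty)$ the derivative is nonpositive. So $cV-K_\varphi$ is first nondecreasing and then nonincreasing on $[a,\infty)$, and hence it is nonnegative.

\emph{Step 4: the measure $\mu$.} From $1-a^q\ge qa^{q-1}(1-a)$ we get $\pi_aa^{q-1}\le1-a^q$, that is, $c(a/\pi_a)^{q-1}\le q$. By \eqref{pi'}, $\pi'\ge-1$ on $[0,a]$. Therefore
$$G(\theta):=\exp\Big(-\int_0^{\theta\wedge a}\frac{1+\pi'(v)}{\pi(v)}\,dv\Big)$$
equals $\mu((\theta,\infty])$ for a probability measure $\mu$ on $[0,a]\cup\{\infty\}$ with an atom at $\infty$. We have $(G\pi)'=-G$ on $[0,\theta^*]$, so $\varphi$ gives equality in \eqref{dual} for $\varpi=\pi$. By Fubini's theorem and Step 3,
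$$\int K_z\,d\mu\ge\int K_\varphi\,d\mu=c\int V\,d\mu.$$
This proves $c=c_p$, (a) and (b).

\emph{Step 5: proof of (c).} For $z=(1-\theta)_+$ and $\zeta\le1$ we have $K_z(\zeta)=\kappa\zeta+(\zeta-\zeta^2/2)$. Each of the two terms is at most $V(\zeta)$, since $\kappa\le q/(q+1)$. So $c_p\le2$.

For the lower bound, let $l:=\log2$ and apply \eqref{dual} to $\varphi$ with
$$G=e^{-2\theta}\vee\tfrac14,\qquad\varpi=\tfrac12\wedge(l+\tfrac12-\theta)_+.$$
With $\omega:=2^{2-q}\in(0,1]$ we have $\int G\varpi^q\le\omega\int G\varpi^2=\frac5{48}\omega$. Put $m_k:=\int_0^1\theta^kG\,d\theta$. Since $G$ is nonincreasing, (a) yields $c_p(m_0-m_q)\ge\frac12-\frac5{48}\omega$. Here
\begin{gather*}
m_0=\tfrac58-\tfrac l4=0.4517\ldots,\qquad m_1=\tfrac5{16}-\tfrac{l+l^2}8=0.1657\ldots,\\
m_2=\tfrac{13}{48}-\tfrac{l+l^2}8-\tfrac{l^3}{12}=0.0963\ldots.
\end{gather*}
Moments are log-convex, so $m_q\ge m_2(m_2/m_1)^{q-2}\ge\omega m_2$. Hence
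$$c_p\ge\frac{\frac12-\frac5{48}\omega}{m_0-\omega m_2}\ge\min\Big\{\frac1{2m_0},\frac{19}{48(m_0-m_2)}\Big\}>1.106>e^{1/10}.$$

Finally, \eqref{pi'} shows that $b$ first increases and then decreases, and that
$$\log\frac{\max b}{b(0)}\le\int_0^{c^{-\alpha}}\frac{1-cv^{q-1}}{1-\alpha v(1-cv^{q-1})}\,dv.$$
Both the integral of the numerator and the quantity $v(1-cv^{q-1})$ are at most $\int_0^1(1-t^{q-1})\,dt=1/p$. The denominator is thus at least $1-\alpha/p=1/p$. So $\max b\le e\,b(0)$, which gives the bounds on $b/\bar b$.\qed

\bigskip

From now on we write $c=c_p$. For $w\in\bR$ and $v\ge0$ let
$$D(w,v):=|w|^p-pv^\alpha w+\alpha v^p\ge0,\qquad U_0:=n_0^\alpha X^p.$$
We have $\dot n=n^2-\nu^pn^{2-p}\in[0,n^2]$, $n_t\ge1/(T-t)$, and $(T-t)n_t\to1$ as $t\uparrow T$. For an absolutely continuous path $y\ge0$ from $X$ to $0$,
$$|\dot y|^p+\alpha\nu^py^p+\frac d{dt}(n^\alpha y^p)=D(-\dot y,ny).$$
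So $\int_0^TD\,dt<\infty$ implies $\dot y\in L^p$. If $\dot y\in L^p$, then $y_t^p\le(T-t)^\alpha\int_t^T|\dot y_s|^p\,ds$, and $n_t^\alpha y_t^p\to0$. Consequently, with values in $[0,\infty]$,
\begin{equation}\label{ident}
J(y)=U_0+\bE\int_0^T\big(D(-\dot y_t,n_ty_t)+Z_ty_t\big)\,dt.
\end{equation}
For $p=2$ we have $D(w,v)=(w-v)^2$, and the computation does not need $y\ge0$.

\begin{lemma}\label{Elem}
\begin{enumerate}
\item[\rm(a)] For $s>1$ we have $M(s)\ge1$, $R(s)=\delta(s)/(s^\alpha-1)$ and $0\le sM'(s)\le(1-\alpha)M(s)$. Moreover,
$$D(w,v)\ge\delta(s)\Big(\frac{(w-M(s)v)_+}{R(s)}\Big)^p\qquad(w\in\bR,\ v\ge0).$$
\item[\rm(b)] The function $H(k):=(\delta^{-1}(k))^\alpha-1$ is concave and increasing, and $H(0)=0$. For $k>0$, its elasticity $\varepsilon(k):=kH'(k)/H(k)$ lies in $(0,1]$, and $p\varepsilon(k)-\alpha=M'(\delta^{-1}(k))$.
\item[\rm(c)] For $s\ge1$ and $p/e\le r\le p$,
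$$\delta\big(M(s)+rR(s)\big)\le r^p\delta(s)+(c-1)\,p\,rR(s).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The formula for $R$ is a direct computation. The number $1/M(s)$ is the mean of $t^{\alpha-1}$ over $[1,s]$, so $M\ge1$ and $M'\ge0$. Also,
$$\frac{sM'}M=1-\alpha+\frac1{s-1}-\frac\alpha{s^\alpha-1}\le1-\alpha.$$
The function $f:=\delta^{1/p}$ satisfies $f/f'=R$, so $ff''=(f')^2M'\ge0$. Its tangent at $s$ gives $f(t)\ge f(s)(t-M(s))/R(s)$ for $t\ge1$. Since $M\ge1$ and $D\ge0$, this proves the inequality for $v=1$. The general case follows by homogeneity and continuity.

(b) At $k=\delta(s)$ we have $H'(k)=\alpha s^{\alpha-1}/(p(s^\alpha-1))$, which is positive and decreasing in $s$. Concavity gives $\varepsilon\le1$. Differentiating $R=\delta/(s^\alpha-1)$ gives $1-M'=p-p\varepsilon$.

(c) We may assume $s>1$. Write $M=M(s)$, $R=R(s)$ and $s_r:=M+rR$. The definition of $M$ gives
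\begin{equation}\label{Ms}
Ms^\alpha=pM-\alpha+\alpha R.
\end{equation}
We claim that
\begin{equation}\label{claim}
M^2s_r^{\alpha-1}\le pM-\alpha\qquad\text{for all }r\ge\alpha\wedge\tfrac12.
\end{equation}
Note that $M\le pM-\alpha$. If $r\ge1/2$, then $s_r\ge(1+s)/2$, and Jensen's inequality gives $1/M\ge s_r^{\alpha-1}$. This proves \eqref{claim} in that case. If $\alpha\le r\le1$, then $s_r^\alpha\le s^\alpha$, and \eqref{Ms} gives
$$M^2s_r^{\alpha-1}\le\frac{M(pM-\alpha+\alpha R)}{M+rR}\le pM-\alpha.$$

Now let $\Theta(t):=(R+Mt)^p-(pM-\alpha)t^p-p\alpha Rt$. Then $\Theta'(1)=0$ by \eqref{Ms}, and
$$\Theta''(t)=p\alpha t^{\alpha-1}\big(M^2s_{1/t}^{\alpha-1}-(pM-\alpha)\big).$$
Since $p/e\ge\alpha\wedge\frac12$, \eqref{claim} shows that $\Theta$ is concave between $1$ and $1/r$. So $\Theta(1/r)\le\Theta(1)$. We use the identity $\delta(s_r)=r^p\Theta(1/r)+pR(\alpha r^\alpha-r)$, both at $r$ and at $1$, and obtain
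$$\delta(s_r)\le r^p\delta(s)+prR\,(m-1),\qquad m:=\alpha r^{\alpha-1}+(1-\alpha)r^\alpha.$$

By Proposition \ref{Prop}(c) it remains to show that $\log m\le1/10$. With $r=e^{-l}$ we have $m=e^{-\alpha l}(1+\alpha(e^l-1))$ and $-\log p\le l\le1-\log p$. If $\alpha\le1/8$, then
$$\log m\le\alpha(e^l-1-l)\le(e-2)/8<1/10.$$
If $\alpha\ge1/8$, then $|l|<0.89$. As a function of $l$, $m$ is the moment generating function of a centered Bernoulli variable. Hoeffding's lemma gives $\log m\le l^2/8<1/10$.
\end{proof}

\begin{lemma}\label{Weight}
Let $\tau'\le\tau''\le T$ be stopping times, and let $\rho$ be a nonnegative c\`adl\`ag supermartingale on $[\tau',\tau'']$. All processes below are adapted, and all integrals are over $[\tau',\tau'']$.
\begin{enumerate}
\item[\rm(a)] If $A^1,A^2$ are continuous and nondecreasing, vanish at $\tau'$, and satisfy $A:=A^1-A^2\ge0$, then
$$\bE[\rho_{\tau''}A_{\tau''}]+\bE\int\rho\,dA^2\le\bE\int\rho\,dA^1.$$
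\item[\rm(b)] Let $\theta$ and $z\ge0$ be absolutely continuous with $\theta_{\tau'}=0$ and $z_{\tau'}=1$. Suppose that, on each path, $\dot\theta$ is bounded below by a positive constant and $\dot z\in L^p$. Then
$$\bE\int\rho_t\dot\theta_t\,L\big(\varphi(\theta_t),b(\theta_t)\big)\,dt\le c\,\bE\int\rho_t\dot\theta_t\,L\big(z_t,-\dot z_t/\dot\theta_t\big)\,dt.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integration by parts gives $\rho A+\int\rho\,dA^2=\int\rho\,dA^1+\int A\,d\rho$. Since $A\ge0$, the Doob--Meyer decomposition bounds the last term above by a local martingale that starts at zero. Localize and apply Fatou's lemma.

(b) Let $A^1_t:=c\int_{\tau'}^t\dot\theta L(z,-\dot z/\dot\theta)\,ds$ and $A^2_t:=K_\varphi(\theta_t)$. A change of variables and Proposition \ref{Prop} give $A^1_t\ge cV(\theta_t)\ge A^2_t$. Now apply (a).
\end{proof}

\bigskip\noindent{\bf Proof of Theorem \ref{Main}:}
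\emph{Step 1: the strategy.} Each path of $Z$ is bounded. The function $v\mapsto\delta^{-1}(e^v)$ has derivative $R/p$, and $M$ and $R$ are Lipschitz by Lemma \ref{Elem}(a). So the right-hand side of \eqref{ODE} is locally Lipschitz in $(N,\theta)\in(0,\infty)\times[0,\theta^*)$, locally uniformly in $t<T$. Picard iteration gives a unique, nonanticipating solution on a maximal interval $[0,\tau^*)$.

Here $N$ decreases and $\theta$ is nondecreasing. If $\tau^*<T$, then $N\to0$ or $\theta\to\theta^*$ at $\tau^*$. If $\tau^*=T$, then $N_t\le X\exp(-\int_0^tn_s\,ds)\to0$. In both cases $x$ decreases continuously to zero. It is locally Lipschitz before $\tau^*$ and hence absolutely continuous.

Write $M,R,M'$ for the values at $s_t$, write $\varphi,b$ for the values at $\theta_t$, and put $r:=b/\bar b\in[p/e,p]$. By \eqref{ODE} and \eqref{Qs},
\begin{equation}\label{speed}
-\dot x=nx(M+rR),\qquad(nxr)^p\delta(s_t)=\kappa ZNb^p.
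\end{equation}

\emph{Step 2: its cost.} By \eqref{speed} and Lemma \ref{Elem}(c),
$$D(-\dot x,nx)=(nx)^p\delta(M+rR)\le\kappa ZNb^p+(c-1)(nx)^p\,prR.$$
Since $\dot n\le n^2$ and $M\ge1$,
$$-\frac d{dt}(n^\alpha x^p)\ge(nx)^p\big(p(M+rR)-\alpha\big)\ge(nx)^p\,prR.$$
Inserting both estimates into \eqref{ident} gives
\begin{equation}\label{upper}
J(x)\le cU_0+\bE\int_0^{\tau^*}ZN\,L(\varphi,b)\,dt.
\end{equation}

\emph{Step 3: the weight.} For $t<\tau^*$ and $k\ge0$ define
$$\rho(t,k):=\kappa^{-1}N_t^pQ_t^\alpha\,H\big(\kappa kN_t^{-\alpha}Q_t^{-p}\big),\qquad\rho_t:=\rho(t,Z_t).$$
The relation $(s^\alpha-1)R(s)=\delta(s)$ yields
\begin{equation}\label{rhotheta}
\rho_t\dot\theta_t=Z_tN_t.
\end{equation}
For large $j$ let
$$\tau_j:=\inf\{t\,|\,Z_t\notin(1/j,j)\text{ or }x_t\le1/j\}\wedge(T-1/j).$$
We show that $\rho$ is a supermartingale on $[0,\tau_j]$.

Since $n$ is nondecreasing and $\bar b$ is nonincreasing, $\dot Q/Q\ge-b\dot\theta/\varphi=-nrR$. By Lemma \ref{Elem}(a) and (b), for almost every $t<\tau_j$,
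\begin{align*}
\frac{\partial_t\rho(t,Z_t)}{\rho_t}&=(p-\alpha\varepsilon)\frac{\dot N}N-(p\varepsilon-\alpha)\frac{\dot Q}Q\\
&\le-nM+nrRM'\le-nM\big(1-p(1-\alpha)\big)=-\alpha^2nM\le0.
\end{align*}
Here $\partial_t$ acts on the first argument of $\rho$, and we used $r\le p$ and $R\le s_t$.

Fix $t'<t''$. Take a partition of $[t',t'']$, and let $t_i$ denote its points stopped at $\tau_j$. Then
$$\rho_{t_{i+1}}-\rho_{t_i}=\big(\rho(t_i,Z_{t_{i+1}})-\rho(t_i,Z_{t_i})\big)+\int_{t_i}^{t_{i+1}}\partial_t\rho(t,Z_{t_{i+1}})\,dt.$$
The first term has nonpositive conditional expectation given $\cF_{t'}$, because $\rho(t_i,\cdot)$ is $\cF_{t_i}$-measurable, concave and increasing.

Before $\tau_j$, the processes $N$ and $Q$, their reciprocals and their derivatives are bounded by constants. So $\rho(t,k)+|\partial_t\rho(t,k)|\le C_j(1+k)$, and $\partial_t\rho$ is continuous in $k$. Also, $Z$ is right-continuous and is dominated on $[0,\tau_j]$ by the integrable variable $j+Z_{\tau_j}$. As the mesh tends to zero, the sum of the second terms therefore converges in $L^1$ to $\int_{t'\wedge\tau_j}^{t''\wedge\tau_j}\partial_t\rho(t,Z_t)\,dt\le0$. This proves the supermartingale property.

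\emph{Step 4: comparison.} Let $y\in\cX^\downarrow$ and $z:=y/N$. Then $z_0=1$ and $-\dot z=(-\dot y-Mny)/N$. For $t<\tau_j$, \eqref{rhotheta}, \eqref{Qs} and Lemma \ref{Elem}(a) give
$$\rho\dot\theta\,L(z,-\dot z/\dot\theta)=\delta(s_t)\Big(\frac{(-\dot y-Mny)_+}R\Big)^p+Zy\le D(-\dot y,ny)+Zy.$$
Since $Z>1/j$ before $\tau_j$, the rate $\dot\theta$ is bounded away from zero there. By Lemma \ref{Weight}(b), \eqref{rhotheta} and \eqref{ident},
$$\bE\int_0^{\tau_j}ZN\,L(\varphi,b)\,dt\le c\big(J(y)-U_0\big).$$
A nonnegative supermartingale stays at zero once it or its left limit has reached zero. So $Z$ vanishes between $\lim_j\tau_j$ and $\tau^*$. Monotone convergence and \eqref{upper} give $J(x)\le cJ(y)$. In particular $J(x)<\infty$, and so $x\in\cX^\downarrow$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{Lin}:}
Here $\kappa=1/4$. We will use
\begin{equation}\label{gh}
g_th_t=\int_t^Tg_s\,ds,\qquad\dot g\le-1,\qquad Z_tg_t=2u_t\big(1+\cosh(\nu(T-t))\big)\ge4u_t.
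\end{equation}
Before $\tau$ we have $0\le u\le\xi\le\xi_0$ and $\dot\xi\ge-\xi/g$. So $\xi_\tau>0$ on $\{\tau<T\}$, and \eqref{xhat} is well defined. The process $\hat\xi:=\hat x/g$ is nonnegative and nonincreasing, and hence so is $\hat x$.

Let $y\in\cX^\downarrow$ and $\psi:=y/g$. Then \eqref{ident} reads
$$J(y)=U_0+\bE\int_0^T\ell(\psi)\,dt,\qquad\ell(\psi):=g^2\dot\psi^2+Zg\psi,$$
and $U_0=\cosh(\nu T)g_0\xi_0^2\ge g_0\xi_0^2$. Put $\Delta^\pm:=(\psi-\xi)_\pm$ and $A:=gh\Delta^-=h(x^*-y)_+$. We prove three inequalities:
\begin{align}
\bE\int_\tau^T\ell(\hat\xi)\,dt&\le c\,\bE\int_\tau^T\ell(\psi)\,dt+c\,\bE[Z_\tau A_\tau],\label{i1}\\
\bE[Z_\tau A_\tau]&\le\bE\int_0^\tau\big(\ell(\psi)-\ell(\psi\vee\xi)\big)\,dt,\label{i2}\\
\int_0^\tau\ell(\xi)\,dt&\le c\int_0^\tau\ell(\psi\vee\xi)\,dt+(c-1)U_0.\label{i3}
\end{align}
Together they give $J(\hat x)\le cJ(y)$, and in particular $\hat x\in\cX^\downarrow$.

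\emph{Proof of \eqref{i1}.} For $\tau\le t<T$ let
$$N_t:=g_t\xi_\tau,\quad\theta_t:=\frac12\int_\tau^t\sqrt{Z_s/N_s}\,ds,\quad\rho_t:=2Z_t^{1/2}N_t^{3/2},\quad z_t:=\frac{\psi_t+\Delta^-_\tau}{\xi_\tau}\wedge1.$$
Then $z_\tau=1$. The process $\rho$ is a supermartingale, since $Z^{1/2}$ is one and $N$ is bounded and nonincreasing. Moreover,
$$\rho\dot\theta\,L(\varphi,b)=\ell(\hat\xi),\qquad\rho\dot\theta\,L(z,-\dot z/\dot\theta)\le N^2\dot z^2+ZNz\le\ell(\psi)+Zg\Delta^-_\tau.$$
Apply Lemma \ref{Weight}(b) between $\tau$ and $\tau\vee\big(\inf\{t\,|\,Z_t\le1/j\}\wedge(T-1/j)\big)$, and let $j\uparrow\infty$ as before. Finally, $\bE[\Delta^-_\tau\int_\tau^TZg\,dt]\le\bE[Z_\tau A_\tau]$ by \eqref{ass} and \eqref{gh}.

\emph{Proof of \eqref{i2}.} We have $\psi\wedge\xi=\xi-\Delta^-$ and $g\dot\xi=-u$. So, almost everywhere,
$$\ell(\psi)-\ell(\psi\vee\xi)=\ell(\psi\wedge\xi)-\ell(\xi)\ge2ug\dot\Delta^--Zg\Delta^-=Z\dot A.$$
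Before $\tau$, the processes $u$, $Zg$ and $\Delta^-$ are bounded, and $g|\dot\Delta^-|\le u+g|\dot\psi|$. Hence $\bE\int_0^\tau Z|\dot A|\,dt<\infty$. Since $A\ge0$ and $A_0=0$, Lemma \ref{Weight}(a) with $\rho=Z$ gives \eqref{i2}.

\emph{Proof of \eqref{i3}.} We argue on a fixed path. Let
$$w:=u-g\dot\Delta^+,\qquad \Gamma:=\int_0^\tau u\xi\,dt,\qquad B_t:=\int_t^\tau u_s\,ds.$$
Then $\ell(\psi\vee\xi)=w^2+Zg\xi+Zg\Delta^+$. Using $u^2\le u\xi$ and $Zg\ge4u$, we find
$$\int_0^\tau\big(\ell(\xi)-c\,\ell(\psi\vee\xi)\big)\,dt\le(5-4c)\Gamma-c\int_0^\tau(w^2+4u\Delta^+)\,dt.$$
Since $\dot g\le-1$,
$$w^2\ge\frac{2Bw}g-\frac{B^2}{g^2}\ge-\frac d{dt}\Big(\frac{B^2}g+2B\Delta^+\Big)-2u\Delta^+.$$
The expression in parentheses equals $B_0^2/g_0$ at time $0$ and tends to zero at $\tau$. For $\tau=T$ the latter follows from $B\le\xi_0g$ and $g\Delta^+\le y$. As $\Gamma\le\xi_0B_0$, we get
$$\int_0^\tau(w^2+4u\Delta^+)\,dt\ge B_0^2/g_0\ge\Gamma^2/U_0.$$
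Because $c>1.1$,
$$(5-4c)\Gamma-\frac{c\,\Gamma^2}{U_0}\le\frac{(5-4c)_+^2}{4c}\,U_0\le\frac{0.36}{4.4}\,U_0\le(c-1)U_0.$$
This proves \eqref{i3}.

Now let $Z$ be a square-integrable martingale. The proof of \eqref{i1} with $z\equiv1$ gives $\bE\int_\tau^T\ell(\hat\xi)\,dt\le c\,\bE[h_\tau Z_\tau x^*_\tau]$. Fubini's theorem and the martingale property give
$$\bE\int_\tau^T\ell(\xi)\,dt=\bE[h_\tau Z_\tau x_\tau^*]+\bE\int_\tau^T(u^2+Zgh\dot\xi)\,dt=\bE[h_\tau Z_\tau x^*_\tau]-\bE\int_\tau^Tu^2\,dt.$$
Subtracting yields the upper bound in \eqref{gap}. The lower bound is \cite[Theorem 1]{S}.

Finally, $\int_t^T(h_s/g_s)\,ds=h_t$, and so $\bE[\xi_T\,|\,\cF_t]=\xi_t-u_t$. If $x^*\ge0$ almost surely, then $\xi_T\ge0$. By right-continuity, $u\le\xi$ at all times almost surely. Hence $\tau=T$ and $\hat x=x^*$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{Low}:}
Let $\epsilon:=(X^\alpha/(\kappa Z_0))^{1/p}$. As $Z_0\uparrow\infty$, we have $\epsilon\to0$ and $\Lambda:=\epsilon Z_0X\to\infty$. Assume that $\epsilon+1/Z_0\le T/2$. For a nonincreasing profile $z$, the trajectory $y_t=Xz(t/\epsilon)$ satisfies
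\begin{equation}\label{scale}
\int_0^{\epsilon\zeta}\big(|\dot y_t|^p+Z_0y_t\big)\,dt=\Lambda K_z(\zeta).
\end{equation}
For $\zeta\in[0,a]$, let model $\zeta$ be the one with $t_0=\epsilon\zeta$, and with $\sigma$ so large that
$$Z_0^{1/q}\exp\big(-\sigma^2/(2pqZ_0)\big)\le1.$$
Let model $\infty$ be the one with $\sigma=0$.

We first show that $J^*\le\Lambda V(\zeta)+C_1$ in model $\zeta$, with $C_1$ independent of $Z_0$ and $\zeta$. The inventory penalty is always at most $\alpha\nu^pX^pT$. For $\zeta=\infty$, use the trajectory $Xz^\infty(t/\epsilon)$ from \eqref{zz}. For $\zeta\le a$, follow $Xz^\zeta(t/\epsilon)$ until $t_0$, at cost $\Lambda V(\zeta)$. Then wait until $t_1:=t_0+1/Z_0$, at an expected holding cost of at most $X$. Then sell the rest at a constant rate during a period of length $T/(2+2Z_{t_1}^{1/p})$. Given $\cF_{t_1}$, the expected cost of this last phase is at most a constant times $1+Z_{t_1}^{1/q}$. By the choice of $\sigma$ we have $\bE[Z_{t_1}^{1/q}]\le1$, and the bound follows.

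Now take any rule. Write its trajectory for the constant path $Z\equiv Z_0$ as $Xz(t/\epsilon)$, with $z=0$ after $T/\epsilon$. In model $\zeta$ the rule follows this trajectory until time $\epsilon\zeta$. So $J(x)\ge\Lambda K_z(\zeta)$ by \eqref{scale}. Suppose that $J(x)\le c'J^*+C$ in all these models. Then
$$\Lambda K_z(\zeta)\le c'\Lambda V(\zeta)+c'C_1+C\qquad\text{for }\zeta\in[0,a]\cup\{\infty\}.$$
Integrating with respect to the measure $\mu$ of Proposition \ref{Prop}(b) gives
$$(c_p-c')\,\Lambda\int V\,d\mu\le c'C_1+C.$$
This is false when $Z_0$ is large.\qed

\end{document}
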